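# How Many GNNs Can Be Compared on Small Graphs?

Claude

*Autonomous unpublished manuscript*

## Abstract

Alimohammadi, Ruiz and Saberi proposed training Graph Neural Networks (GNNs) on fresh, fixed-size samples of a large graph, and using such samples to choose among models. We ask how the sample size must grow with the number $k$ of models compared. For independent data it grows like $\log k$. For graphs, when the loss is averaged over all sampled nodes, we show that it is essentially exponential in $k$. We construct a bounded-degree graph and $k$ GraphSAGE networks of constant width and depth $O(\log k)$ that all have loss $0$ on it, but have average loss at least $0.99$ on **every** graph with at most $2^{k/\operatorname{polylog}k}$ nodes. The bound therefore covers subgraph sampling, rewiring and synthetic graphs alike. A rewiring sampler nearly matches it. The growth in $k$ stops when $k$ reaches the size of the receptive field, so reproducing the whole loss landscape of one constant-width architecture takes graphs of size doubly exponential in the depth.

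## 1 Introduction

Choosing a GNN for a large graph means evaluating many candidates, and each evaluation is expensive. Alimohammadi, Ruiz and Saberi [1] study an appealing shortcut. At each step, their Algorithm 2 draws a small graph, runs the GNN on it, and averages the gradient over uniformly chosen nodes. If the samples converge locally to the target graph, their Theorem 5.4 provides a sample size $N_\epsilon$ that suffices to reach an $\epsilon$-stationary point. They conclude that models and hyperparameters can be compared on small samples.

The size $N_\epsilon$ comes from a limiting argument and may depend on the model. In a comparison, one sampler has to serve every candidate. How large must its graphs be if there are $k$ candidates?

One would expect a union bound to settle this at a cost of $\log k$. However, a union bound controls only fluctuations, and the difficulty here is bias. Each sampled node is both a data point and part of the input to other data points, so the sampled neighborhoods must fit together into a finite graph. We show that the cost of fitting them together multiplies across models.

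**Summary.** For depth $L$, maximum degree $\Delta$ and constant width, we prove the following.

- Comparing $k$ models can require $2^{k/\operatorname{polylog}k}$ nodes, for $k$ up to $(\Delta-1)^{(1-\delta)L}$. This holds even if the sampler knows the target and the models and may invent edges and features (Theorem 4.1).
- Below this size, selection can return a model with the worst possible loss, and training can fail on a one-dimensional quadratic (Corollary 4.2).
- A sampler with $\log N=O(\min\{kL^2,(\Delta-1)^L\})$ always suffices (Theorem 4.3).
- For mean aggregation, the lower bound holds when the samples have bounded degree. If their degrees are unrestricted, $\log N=O(L^2)$ suffices for all models at once (Proposition 4.5).

## 2 Related Work

**Small proxies for GNNs.** The convergence hypothesis of [1] is a real restriction. For example, small breadth-first samples of a 3-regular graph of large girth are trees, in which most nodes have degree below three. We therefore allow samples that are not subgraphs. Wang et al. [17] bound the bias of uniform node subsampling at fixed weights. Ding et al. [7] condense datasets for hyperparameter search, and show that a graph condensed for one single-layer GNN can fail for another. Our lower bound applies to all small graphs, however they are produced.

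**Small graphs with prescribed local statistics.** Alon observed that the radius-$L$ statistics of any bounded-degree graph can be approximated by a graph of bounded size [14, Proposition 19.10]. Lyons, Terlov and Vidnyánszky [15] proved that no such size bound is computable. They build on the refutation of the Aldous–Lyons conjecture [6], which also uses proof checking to constrain finite graphs. Their obstruction involves cycles, which message passing cannot detect.

The closest positive result is due to Fichtenberger, Peng and Sohler [10]. They use rewiring to approximate high-girth graphs with a size doubly exponential in $L$. Theorem 4.3 follows their idea, and its $k$-independent bound is essentially theirs. To our knowledge, the dependence on $k$ and the lower bound for constant-width networks are new.

**Tools.** We simulate Boolean operations by GNN layers as in Barceló et al. [2]. We also use de Bruijn routing, the Margulis–Gabber–Galil expander [13], and probabilistically checkable proofs (PCPs) of proximity [3, 8, 9].

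## 3 GNNs and Graph Samplers

### 3.1 GNNs: Preliminaries

Graphs are finite, nonempty, simple and undirected, with a feature vector $x_v$ at each node. Unmarked logarithms have base two. A GraphSAGE network [12] computes
$$
h_v^{(0)}=x_v,\qquad
h_v^{(\ell+1)}=\sigma\Big(W_1^{(\ell)}h_v^{(\ell)}+W_2^{(\ell)}\,\mathrm{AGG}\{h_u^{(\ell)}:u\sim v\}+b^{(\ell)}\Big).
$$
Here $\mathrm{AGG}$ is the sum or the mean, and is zero on an empty neighborhood. The activation $\sigma(s)=\min\{1,\max\{0,s\}\}$ is a difference of two ReLUs. Under *neighborhood sampling* with fan-out $K$, an aggregation at $v$ sees a subset of $\min\{K,\deg v\}$ neighbors.

Let $\mathcal C(w,L)$ be the class of $L$-layer networks with all dimensions at most $w$, all parameters in $[-w,w]$, and a scalar output $z_v\in[0,1]$. The loss of a network $\Phi$ on a graph $H$ is
$$
\mathcal L(\Phi,H)=\frac1{|V(H)|}\sum_{v\in V(H)}z_v .
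$$
One can read $z_v$ as an unsupervised loss, or as the absolute error against the label $0$.

### 3.2 Faithful Samplers

Fix $\Delta\ge3$. A *target graph* has maximum degree at most $\Delta$ and binary features. A *sampler of size $N$* is any distribution $\mu_S$ on graphs with at most $N$ nodes. Write $\mathcal L(\Phi,\mu_S)=\mathbb E_{H\sim\mu_S}\mathcal L(\Phi,H)$.

**Definition 3.1.** A sampler is *$\epsilon$-faithful* to a target $G$ and networks $\Phi_1,\dots,\Phi_k$ if
$$|\mathcal L(\Phi_i,\mu_S)-\mathcal L(\Phi_i,G)|\le\epsilon\quad\text{for all }i.$$
Let $N_\epsilon(k,L)$ be the least $N$ such that every target and every $k$ sum-aggregation networks in $\mathcal C(w,L)$ have an $\epsilon$-faithful sampler of size $N$.

The definition concerns expectations, so it places no limit on how many graphs are drawn.

## 4 The Size of Faithful Samplers

Our main result gives a family of networks that is perfect on the target and fails on every small graph.

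**Theorem 4.1.** *Fix $\Delta\ge3$ and $\delta\in(0,1)$. There are constants $w,C,k_0$ such that, whenever*
$$k_0\le k\le(\Delta-1)^{(1-\delta)L},$$
*there are a target $G$ and sum-aggregation networks $\Phi_1,\dots,\Phi_k\in\mathcal C(w,L)$ with the following properties.*

1. *$\mathcal L(\Phi_i,G)=0$ for every $i$.*
2. *Every graph $H$ with at most $2^{k/\log^Ck}$ nodes, with arbitrary degrees and real features, satisfies*
$$\frac1k\sum_{i=1}^k\mathcal L(\Phi_i,H)\ge1-\delta .$$

*Both properties persist under neighborhood sampling with fan-outs greater than $\Delta$. Properties 1 and 2 can also be achieved with mean aggregation, provided $H$ has maximum degree at most a fixed $\Delta'\ge\Delta$, on which the constants then depend.*

The proof shows that $G$ is nearly incompressible. If it has $n$ nodes, then $(\log n)^{1+o(1)}$ networks of depth $O(\log\log n)$ rule out all graphs with up to $n/(\log n)^{1+o(1)}$ nodes. The target can also be made arbitrarily large, since its covering graphs have the same losses.

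We next state the consequences for selection and for the training procedure of [1].

**Corollary 4.2.** *In Theorem 4.1, let $\delta<1/2$.*

1. *There are $k+1$ networks in $\mathcal C(w+1,L)$, one of which has loss $2\delta$ on $G$, such that for every sampler of size $2^{k/\log^Ck}$, each minimizer of the sampled loss has loss $1$ on $G$.*
2. *Freeze $\Phi_i$ and train a scalar $\theta$ with node loss $\frac12(\theta-z_v)^2$. Start at $\theta_0=1$, use any step size $\eta\in(0,1]$, and at each step take a uniform minibatch from a fresh sample. For every sampler of that size and at least half of the indices $i$, the expected gradient on $G$ is at least $1-2\delta$ at every step.*

The loss in the second part is bounded, smooth, strongly convex and local. The failure comes entirely from the size of the samples.

In the other direction, it suffices to sample nodes independently and reconnect them according to their embeddings.

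**Theorem 4.3.** *Fix $\Delta$, $w$ and either aggregator, and let $\epsilon\in(0,1)$. Every target and every $k$ networks in $\mathcal C(w,L)$ have an $\epsilon$-faithful sampler, with degrees at most $\Delta$, whose size satisfies*
$$
\log N=O\Big(\min\big\{kL\,(L+\log\tfrac1\epsilon),\ (\Delta-1)^L+\log\tfrac1\epsilon\big\}\Big).
$$
*The sampler attaining the second bound serves all of $\mathcal C(w,L)$ simultaneously.*

**Corollary 4.4.** *Fix $\Delta\ge3$, $\epsilon\in(0,1)$, $0<\delta<\min\{1/2,1-\epsilon\}$, and a sufficiently large constant $w$. Whenever $k_*=\min\{k,(\Delta-1)^L\}$ is sufficiently large,*
$$
k_*^{\,1-2\delta}\ \le\ \log N_\epsilon(k,L)\ \le\ O(L^2k_*).
$$

Thus one model needs at most $2^{O(L^2)}$ nodes. For all weight settings of the same architecture, $\log\log N$ lies between $(1-2\delta)L\log(\Delta-1)$ and $L\log(\Delta-1)+O(1)$.

Finally, the degree restriction in the mean version of Theorem 4.1 cannot be dropped.

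**Proposition 4.5.** *With mean aggregation and no restriction on the degrees of the samples, every target has a sampler with $\log N=O(L(L+\log\frac1\epsilon))$ that is $\epsilon$-faithful to all of $\mathcal C(w,L)$.*

The proofs are in Appendices A–D.

## 5 Conclusion and Future Steps

In the worst case, samples with $N$ nodes can be trusted for only $(\log N)^{1+o(1)}$ constant-width GNNs at a time. The cause is that every sampled node is scored. If one instead samples $L$-hop neighborhoods and scores only their roots, Hoeffding's inequality shows that $O(\epsilon^{-2}\log k)$ neighborhoods suffice. At depth $O(\log k)$, these contain polynomially many nodes. Distinguishing scored nodes from context nodes can therefore save an exponential factor.

Our examples are constructed, and their width is a large constant. We make no claim about typical datasets. It remains to determine the exact polynomial dependence of $\log N$ on $L$, and to decide whether linear GNNs admit a similar lower bound when sampled features may be arbitrary real vectors.

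## Appendix A. Proof of Theorem 4.1

Each node of $G$ has a hidden $m$-bit state, where $m=k/\operatorname{polylog}k$. An encoding of this state is written across its neighborhood, one bit per node, and certain edges change the state by a step in an expander. Each network reads and checks only a constant number of bits. We show that passing most checks forces a node of $H$ to have a well-defined state. Expansion then shows that a small graph has few nodes around which the states are consistent.

Throughout, "constant" means depending only on $\Delta,\Delta',\delta$. For sum aggregation, set $\Delta'=\Delta$. Call a graph *admissible* if it has binary features and maximum degree at most $\Delta'$. We treat admissible graphs first, and remove this restriction in A.5.

### A.1 Cited results

**(F1) Expanders** [13, Construction 8.1 and Theorem 8.2]. For even $m$, identify $\Omega=\{0,1\}^m$ with $\mathbb Z_{2^{m/2}}^2$. Let $A_1,\dots,A_4$ be the permutations taking $(x,y)$ to
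$$(x+2y,y),\quad(x,y+2x),\quad(x+2y+1,y),\quad(x,y+2x+1).$$
The 8-regular graph they generate has second eigenvalue at most $5\sqrt2$. Hence every $g:\Omega\to\mathbb R$ satisfies
$$
\frac14\sum_{s=1}^4\sum_Xg(X)g(A_sX)\le\frac{5\sqrt2}{8}\sum_Xg(X)^2+2^{-m}\Big(\sum_Xg(X)\Big)^2. \tag{1}
$$
Each $A_s$ has a Boolean circuit of size $O(m)$. Let $A_0$ be the identity.

**(F2) Codes** [16]. There are an absolute constant $\beta>0$ and systematic codes $E:\{0,1\}^m\to\{0,1\}^n$ with $n=O(m)$, minimum distance at least $\beta n$, and encoding circuits of size $O(m)$.

**(F3) PCPs of proximity** ([8, Section 9], building on [4]; see also [11]). There are absolute constants $q$ and $\rho\in(0,1]$ with the following property. For each Boolean circuit of size $S$ with input $Y$, there is a list of constraints on $Y$ and an auxiliary bit string $\pi$. Each constraint reads at most $q$ bits, and both the list and $\pi$ have length at most $S\operatorname{polylog}S$. Moreover:

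- If $Y$ is accepted, some $\pi$ satisfies all constraints.
- If $Y$ has relative Hamming distance at least $\gamma$ from every accepted input, every $\pi$ violates at least a $\rho\gamma$ fraction of the constraints.

**(F4) Small diameter** [5]. For fixed $\Delta\ge3$ and even $M\to\infty$, there are $\Delta$-regular graphs on $M$ vertices with diameter $(1+o(1))\log_{\Delta-1}M$.

### A.2 The target graph

We begin with a constant-size graph that will be used for routing.

**Lemma A.1.** *There are $B\ge2$ and a connected graph $\Gamma_0$, of maximum degree at most $\Delta$ and diameter $D$, such that $D+1\le(1+\delta)\log_{\Delta-1}B$ and $\Gamma_0$ has $2B+8$ pairwise nonadjacent vertices of degree two.*

*Proof.* Fix an integer $g>1/\delta$ and take a graph $F$ from (F4). Choose a maximal set of edges at pairwise distance at least $g$. Since degrees are bounded, this set has $\Omega(M)$ elements. Subdivide each chosen edge once. The new vertices are pairwise nonadjacent and have degree two, so we may take $B=\Omega(M)$.

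A geodesic of length $\ell$ in $F$ uses at most $\ell/g+1$ chosen edges. Therefore
$$D\le(1+1/g)\operatorname{diam}F+3=(1+1/g+o(1))\log_{\Delta-1}B.$$
Take $M$ to be a sufficiently large constant. ∎

Name these degree-two vertices $\mathrm{in}_b,\mathrm{out}_b$ for $b\in[B]$, and $c_s,c_s'$ for $s\in[4]$. Form $\Gamma$ by adding the four edges $c_sc_s'$ to $\Gamma_0$. The vertices of $\Gamma$ are called *colors*. Its *arcs* are both orientations of every edge of $\Gamma_0$, with label $0$, and the pairs $(c_s,c_s')$, with label $s$.

By (F1) and (F2), a circuit of size $O(m)$ accepts exactly the strings
$$(Y_0,\dots,Y_4)=(E(A_0X),\dots,E(A_4X)),\qquad X\in\Omega.$$
Apply (F3) to this circuit. For each $X$, let $y(X)$ be the string above followed by a satisfying $\pi$.

A *test* is either an entry of the constraint list or a position $j\in[n]$. For an absolute constant $C_0$ and large $m$, the number of tests and the length of $y(X)$ are both at most $m\log^{C_0}m$. Let $m$ be the largest even integer not exceeding $k/\log^{C_0}k$. Both quantities are then at most $k$. Put $\tau=\lceil\log_Bk\rceil$, and pad $y(X)$ with zeros so that its bits are indexed by *addresses* $a\in[B]^\tau$.

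The nodes of $G$ are the triples $(X,a,c)\in\Omega\times[B]^\tau\times V(\Gamma)$. There are two kinds of edges:

- For each arc $(c,c')$ with label $s$, join $(X,a,c)$ to $(A_sX,a,c')$.
- For each $b\in[B]$, join $(X,a_1\dots a_\tau,\mathrm{out}_b)$ to $(X,a_2\dots a_\tau b,\mathrm{in}_{a_1})$. These are the *shift edges*.

Each node with an in- or out-color has exactly one shift edge, and other nodes have none. So $G$ has maximum degree at most $\Delta$. The feature of $(X,a,c)$ consists of the one-hot encoding of $c$ and the single bit $y(X)_a$. We denote the color coordinates by $x_c$. Note that $|V(G)|=O(k2^m)$.

### A.3 The networks

Set $\kappa=\Delta'!$. For a channel $z$, let $\langle z\rangle_v$ be its sum over the neighbors of $v$ in the sum case, and $\kappa$ times its mean in the mean case. If $z$ is binary and the graph is admissible, then $\langle z\rangle_v\in[0,\kappa]$. It equals the number of neighbors with $z=1$, multiplied by a positive integer that depends only on $v$.

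On admissible graphs, a single layer can therefore do each of the following:

- copy a binary channel, or compute AND, OR and NOT of such channels;
- decide whether some neighbor has $z=1$, using $\sigma(\langle z\rangle)$;
- decide whether more neighbors have $z=1$ than $z'=1$, using $\sigma(\langle z\rangle-\langle z'\rangle)$.

**Lemma A.2 (Reading one bit).** *For every address $a$, there is a network of constant width, with weights bounded by a constant and depth $\tau(D+1)+2$, that outputs $y(X)_a$ at every node of $G$ with state $X$. Its output is binary on every admissible graph.*

*Proof.* From any node of $G$, do the following for $b=a_1,\dots,a_\tau$ in turn. Follow a shortest path in $\Gamma_0$ to the color $\mathrm{out}_b$, waiting there until exactly $D$ steps have passed, and then cross the shift edge. Each round preserves $X$, drops the first digit of the address and appends $b$. The route therefore ends at a node carrying $y(X)_a$.

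Each of the $\tau(D+1)$ steps is a map $\psi:V(G)\to V(G)$ described by a rule on colors. A node of color $c$ either stays, or moves to its unique neighbor with color in a set $S(c)$. This set is a single color or the set of all in-colors. During a shift step, colors other than $\mathrm{out}_b$ stay.

Represent a binary function $f$ on $V(G)$ by the channels $z_c=x_cf$, and carry the colors through all layers. One layer replaces $f$ by $f\circ\psi$. For staying colors it copies $z_c$, and for moving colors it computes
$$
z_c'=\sigma\Big(\Big\langle\sum_{c'\in S(c)}z_{c'}\Big\rangle-\kappa(1-x_c)\Big).
$$
Use one layer to represent the feature bit, apply these layers in the reverse order of the route, and output $\sigma(\sum_cz_c)$. On any admissible graph all pre-activations are integers, so all channels are binary. ∎

Let $H$ be admissible. For $v\in V(H)$, **define** $y(v)$ to be the string whose bit at address $a$ is the output at $v$ of the network in Lemma A.2. Denote its five code blocks by $Y_0(v),\dots,Y_4(v)$. This definition does not require $H$ to resemble $G$.

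Call $v$ *proper* if both of the following hold:

- The color coordinates of $v$ and of all its neighbors are one-hot.
- There is an integer $\omega(v)\ge1$ such that $v$ has exactly $\omega(v)$ neighbors of each color adjacent in $\Gamma$ to its own color.

A proper node $v$ *fails* a constraint if $y(v)$ violates it. It *fails* a position $j$ if it has a neighbor $u$ such that the colors of $(v,u)$ form an arc, with label $s$ say, and $Y_s(v)_j\ne Y_0(u)_j$.

Every node of $G$ is proper, because shift edges join colors that are nonadjacent in $\Gamma$. By Lemma A.2, no node of $G$ fails any test.

Let $\mathcal D$ be the distribution that picks a uniform constraint or a uniform position, each with probability $1/2$. Put $\alpha=\rho\beta/30$.

**Lemma A.3.** *There are a constant $p$ and $k$ lists of $p$ tests each, such that every set $S$ of tests with $\mathcal D(S)\ge\alpha$ meets at least $(1-\delta/2)k$ of the lists.*

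*Proof.* Choose $p$ with $(1-\alpha)^{p\delta/2}\le1/8$, and draw all entries independently from $\mathcal D$. For a given $S$, the probability that at least $\delta k/2$ lists miss it is at most $2^k(1-\alpha)^{p\delta k/2}\le4^{-k}$. There are at most $2^k$ sets $S$, so a union bound finishes the proof. ∎

Choose a constant integer $d$ with $0.9^d\Delta'\le\delta/2$, and set $r=d(2D+1)$. Let $\Psi_i$ be a network that, on admissible graphs, outputs $1$ at $v$ if some node within distance $r$ is improper or fails a test in the $i$-th list, and outputs $0$ otherwise.

To implement $\Psi_i$, run at most $p\max\{q,5\}$ of the networks from Lemma A.2 in parallel. A constant number of the operations listed above then decide properness and the $p$ tests, and $r$ more layers spread the result. Thus $\Psi_i$ has constant width, weights bounded by a constant, and depth
$$
L_0=\tau(D+1)+O(1)\le(1+\delta)\log_{\Delta-1}k+O(1)\le(1-\delta^2)L+O(1).
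$$
Taking $k_0$ large forces $L$ to be large, so $L_0+3\le L$. Each $\Psi_i$ vanishes on $G$.

### A.4 Small graphs fail the tests

Call a node of $H$ *sound* if it is proper and the tests it fails have $\mathcal D$-measure less than $\alpha$.

**Lemma A.4 (Decoding).** *There is a map $\phi$ from the sound nodes to $\Omega$ such that $\phi(u)=A_s\phi(v)$ whenever $v,u$ are adjacent sound nodes and the colors of $(v,u)$ form an arc with label $s$.*

*Proof.* Let $v$ be sound. We claim that there is an $X$ such that, for all $s\in\{0,\dots,4\}$, the block $Y_s(v)$ differs from $E(A_sX)$ in fewer than $\beta n/3$ positions. Otherwise the five blocks together have relative distance at least $\beta/15$ from every accepted input. By (F3), $v$ then fails tests of measure at least $\rho\beta/30=\alpha$, a contradiction. The block $Y_0(v)$ determines $X$ uniquely. Set $\phi(v)=X$.

Now let $v,u$ be as in the statement, and suppose $\phi(u)\ne A_s\phi(v)$. The encodings of these two states differ in at least $\beta n$ positions. Hence $Y_s(v)$ and $Y_0(u)$ differ in more than $\beta n/3$ positions. The node $v$ fails all of them, and their measure exceeds $\beta/6\ge\alpha$. This contradicts soundness. ∎

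Call a node *deep* if every node within distance $r$ of it is sound.

**Lemma A.5 (Expansion).** *If $H$ is admissible and $|V(H)|\le2^{m-7}$, then at most a $\delta/2$ fraction of its nodes are deep.*

*Proof.* Let $U_c$ be the set of sound nodes of color $c$. Equip functions on $U_c$ with the inner product $(f,f')=\sum_v\omega(v)f(v)f'(v)$. For colors $c,c'$ adjacent in $\Gamma$, define
$$
(T_{cc'}f)(v)=\frac1{\omega(v)}\sum_{u\in U_{c'},\,u\sim v}f(u),\qquad v\in U_c .
$$
Then $(f',T_{cc'}f)=\sum f'(v)f(u)$, summed over the edges $vu$ between $U_c$ and $U_{c'}$. In particular, $T_{cc'}^*=T_{c'c}$. Each node $v$ lies on at most $\omega(v)$ of these edges, so Cauchy–Schwarz gives $\|T_{cc'}\|\le1$.

Fix a color $c$. For $s\in[4]$, take the closed walk that follows a shortest path in $\Gamma_0$ from $c$ to $c_s$, crosses to $c_s'$, and returns by a shortest path in $\Gamma_0$. Its length is at most $2D+1$. Let $T_s$ be the product of the operators along this walk. It is a contraction, and by Lemma A.4 its $(v,u)$ entry vanishes unless $\phi(u)=A_s\phi(v)$. Define the self-adjoint operator
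$$P=\frac18\sum_{s=1}^4(T_s+T_s^*).$$

Given $f$ on $U_c$, let $f_X=f\cdot\mathbf 1\{\phi=X\}$ and $g(X)=\|f_X\|$. Then $\sum_Xg(X)^2=\|f\|^2$, and
$$
|(f,T_sf)|=\Big|\sum_X(f_X,T_sf_{A_sX})\Big|\le\sum_Xg(X)g(A_sX).
$$
Since $g$ is supported on at most $2^{m-7}$ states, $(\sum_Xg(X))^2\le2^{m-7}\|f\|^2$. Inequality (1) now gives
$$\|P\|\le\frac{5\sqrt2}8+2^{-7}<0.9.$$

The operator $P^d$ has nonnegative entries, and is an average of products of at most $r$ one-step operators. The row of a one-step operator at a sound node sums to one if all neighbors of that node are sound. Hence $(P^d\mathbf 1)(v)=1$ at every deep $v\in U_c$. As $1\le\omega\le\Delta'$,
$$
\#\{\text{deep nodes in }U_c\}\le(\mathbf 1,P^d\mathbf 1)\le0.9^d\Delta'|U_c|\le\frac\delta2|U_c|.
$$
Summing over colors proves the lemma. ∎

If $v$ is not deep, some node within distance $r$ is improper or fails a set of tests of measure at least $\alpha$. By Lemma A.3, at least $(1-\delta/2)k$ of the networks output $1$ at $v$. So every admissible $H$ with at most $2^{m-7}$ nodes satisfies
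$$
\frac1k\sum_i\mathcal L(\Psi_i,H)\ge(1-\delta/2)^2\ge1-\delta. \tag{2}
$$

### A.5 Arbitrary features and degrees

*Proof of Theorem 4.1.* We obtain $\Phi_i$ from $\Psi_i$ by adding two alarm channels.

The first layer computes the constant $1$ and, for each input coordinate $x$, the three values $\sigma(3x)$, $\tilde x=\sigma(3x-1)$ and $\sigma(3x-2)$. The second layer copies $\tilde x$ and computes
$$
e_1=\sigma\Big(\sum_x\big[\sigma(3x)-\sigma(3x-2)\big]\Big),\qquad e_2=\sigma(\deg v-\Delta).
$$
In the mean case, set $e_2=0$. The next $L_0$ layers run $\Psi_i$ on $\tilde x$, while updating each alarm by $e\leftarrow\sigma(e+\langle e\rangle)$. One more layer outputs $\sigma(\Psi_i+e_1+e_2)$. Pad with identity layers to depth $L$, and let $w$ bound all dimensions and parameters.

On $G$, we have $\tilde x=x$ and both alarms vanish. This proves property 1.

For property 2, call a node of $H$ *irregular* if its degree exceeds $\Delta'$ or some coordinate of $\tilde x$ is not binary. The first case occurs only for sum aggregation, and gives $e_2=1$. In the second case that coordinate has $x\in(1/3,2/3)$, so it contributes $1$ to the sum defining $e_1$. The other terms are nonnegative, so $e_1=1$. Consequently, $\Phi_i$ outputs $1$ within distance $L_0$ of any irregular node.

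Let $H^\circ$ be the admissible graph obtained from $H$ by using the features $\lfloor\tilde x\rfloor$ and deleting all edges at nodes of degree above $\Delta'$. At a node farther than $L_0$ from all irregular nodes, the embedded copy of $\Psi_i$ computes exactly what $\Psi_i$ computes on $H^\circ$. Thus, at every node, the output of $\Phi_i$ on $H$ is at least the output of $\Psi_i$ on $H^\circ$. Apply (2) to $H^\circ$. For $C=C_0+1$ and large $k_0$ we have $k/\log^Ck\le m-7$, which proves property 2.

Finally, consider sum aggregation with fan-outs above $\Delta$. Nodes of degree at most $\Delta$ retain all their neighbors. Every other node retains at least $\Delta+1$ neighbors and still sets $e_2=1$. The alarm from the irregular node nearest to $v$ travels to $v$ through nodes that retain all their neighbors. Both arguments above therefore hold for every outcome of the sampling. ∎

## Appendix B. Proof of Theorem 4.3

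We first describe the sampler, and then bound the error that it introduces in each layer.

Let $\chi:V(G)\to[Q]$ assign a *type* to each node. Draw $v_1,\dots,v_N$ independently and uniformly. Create a node $i$ with the features of $v_i$. For each neighbor $u$ of $v_i$, give $i$ a half-edge labeled $(\chi(v_i),\chi(u))$. While two distinct nonadjacent nodes have free half-edges labeled $(a,b)$ and $(b,a)$, join them using those half-edges. The resulting graph $H$ is simple and has maximum degree at most $\Delta$. Call a node *complete* if it has no free half-edge left.

**Lemma B.1.** *If $N\ge Q^2$, the expected fraction of incomplete nodes is at most $3Q\Delta/\sqrt N$.*

*Proof.* Let $n_{ab}(v)$ be the number of half-edges labeled $(a,b)$ that a copy of $v$ receives. For $a<b$, put
$$Z_{ab}=\sum_{i=1}^N\big(n_{ab}(v_i)-n_{ba}(v_i)\big).$$
Counting the edges between types $a$ and $b$ from both ends shows that $\mathbb EZ_{ab}=0$. At each node, at most one of $n_{ab},n_{ba}$ is nonzero, and all the counts sum to at most $\Delta$. Hence $\sum_{a<b}\mathbb EZ_{ab}^2\le N\Delta^2$. Cauchy–Schwarz gives $\sum_{a<b}\mathbb E|Z_{ab}|\le Q\Delta\sqrt N$.

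Consider the free half-edges at termination. If only one of the labels $(a,b),(b,a)$ remains, it occurs at no more than $|Z_{ab}|$ nodes. If both remain, every node holding one is adjacent to every node holding the other, so there are at most $2\Delta$ such nodes. The nodes holding $(a,a)$ form a clique, so there are at most $2\Delta$ of them too. The expected number of incomplete nodes is therefore at most $Q\Delta\sqrt N+2\Delta Q^2\le3Q\Delta\sqrt N$. ∎

*Proof of Theorem 4.3.* Put $\Lambda=w^2(\Delta+1)$ and $\xi=\epsilon/(2L\Lambda^L)$. Suppose that nodes of the same type have embeddings within $\xi$ in the maximum norm, at layers $0,\dots,L$ of every network under consideration.

Define $e_0=0$ and $e_{\ell+1}=\Lambda(e_\ell+\xi)$. We claim that if all nodes within distance $\ell$ of $i$ are complete, then
$$\|h_i^{(\ell)}(H)-h_{v_i}^{(\ell)}(G)\|_\infty\le e_\ell .$$
This is clear for $\ell=0$. For the inductive step, the neighbors $j$ of a complete node $i$ correspond bijectively to the neighbors $u$ of $v_i$, with $\chi(v_j)=\chi(u)$. Corresponding embeddings differ by at most $e_\ell+\xi$, and one layer multiplies errors by at most $\Lambda$. This proves the claim. Moreover, $e_L\le L\Lambda^L\xi=\epsilon/2$.

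A ball of radius $L$ has at most $R=3(\Delta-1)^L$ nodes. Take $N=\lceil(6Q\Delta R/\epsilon)^2\rceil$. By Lemma B.1, the expected fraction of nodes within distance $L$ of an incomplete node is at most $\epsilon/2$. Outputs lie in $[0,1]$ and each $v_i$ is uniform, so the sampler is $\epsilon$-faithful. Its size satisfies $\log N=O(\log Q+L+\log\frac1\epsilon)$.

It remains to choose the types. For the first bound, divide $[0,1]$ into $\lceil1/\xi\rceil$ equal intervals, and record the interval containing each embedding coordinate of each network. Then $Q\le\lceil1/\xi\rceil^{kw(L+1)}$.

For the second bound, let the type of $v$ be the isomorphism class of its tree of non-backtracking walks of length at most $L$, marked with features. This tree determines the embeddings at $v$ for all networks. It has at most $R$ nodes, and there are at most $4^R$ rooted trees with at most $R$ nodes, so $Q\le(4\cdot2^w)^R$. ∎

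## Appendix C. Proofs of the Corollaries

*Proof of Corollary 4.2.* Taking expectations in Theorem 4.1 gives
$$\frac1k\sum_i\big(1-\mathcal L(\Phi_i,\mu_S)\big)\le\delta. \tag{3}$$

For part 1, the identity $1-\sigma(s)=\sigma(1-s)$ shows that $1-\Phi_i\in\mathcal C(w+1,L)$. Take these $k$ networks together with the constant network $2\delta$. By (3), some $1-\Phi_i$ has sampled loss at most $\delta$, so the constant network is never a minimizer. Every other candidate has loss $1$ on $G$.

For part 2, the update is $\theta_{t+1}=(1-\eta)\theta_t+\eta\bar z_t$, where the minibatch average has expectation $\mathbb E\bar z_t=\mathcal L(\Phi_i,\mu_S)$. By induction, $\mathbb E\theta_t\ge\mathcal L(\Phi_i,\mu_S)$ for all $t$. Since $\Phi_i$ vanishes on $G$, the gradient on $G$ equals $\theta_t$. By (3) and Markov's inequality, $\mathcal L(\Phi_i,\mu_S)\ge1-2\delta$ for at least half of the indices. ∎

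*Proof of Corollary 4.4.* Apply Theorem 4.1 with $k'=\lfloor k_*^{1-\delta}\rfloor$ networks, repeating some of them to obtain $k$. Since $1-\delta>\epsilon$, no sampler of size $2^{k'/\log^Ck'}$ is $\epsilon$-faithful. For large $k_*$, this exponent is at least $k_*^{1-2\delta}$. The upper bound follows from Theorem 4.3. ∎

## Appendix D. Proof of Proposition 4.5

We build a graph in which most nodes imitate one random root. Degrees increase away from these nodes, so that mean aggregation passes information almost entirely toward them.

*Proof.* Put $\Lambda=2w^2$ and $J=\lceil(L\Lambda^L+2\Delta^L)/\epsilon\rceil$. Draw a uniform node $v$ of $G$. If it is isolated, return it alone. Otherwise, consider the walks from $v$ of length at most $L$, with backtracking allowed. There are at most $2\Delta^L$ of them.

Create a *root class* of $J^{L+1}$ nodes for the walk of length zero, and a class of $J^L$ nodes for every other walk. Each node receives the features of its walk's endpoint. Add edges as follows:

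- Join each root-class node to one node in each length-one class, so that each node of those classes has $J$ root-class neighbors.
- For each walk of length $1\le\ell<L$ and each of its one-step extensions, put a $J^{\ell+1}$-regular bipartite graph between their classes.

A node whose walk has length $1\le\ell<L$ has $J^\ell$ neighbors in its parent class and $J^{\ell+1}$ in each child class. At least one child class exists. Hence the parent class has weight at most $1/J$ in the mean, and the child classes have equal weights. Root-class nodes also weight their child classes equally.

Define $e_0=0$ and $e_{j+1}=\Lambda(e_j+1/J)$. We claim that, for every network in $\mathcal C(w,L)$, a node whose walk has length at most $L-j$ has a layer-$j$ embedding within $e_j$ of that of the walk's endpoint in $G$. The case $j=0$ is clear. For the inductive step, the child classes correspond to the neighbors of the endpoint, and all coordinates lie in $[0,1]$. The aggregated vectors therefore differ by at most $e_j+1/J$, and one layer multiplies errors by at most $\Lambda$.

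The output at each root-class node is thus within $e_L\le L\Lambda^L/J$ of $z_v$. The remaining nodes form at most a $2\Delta^L/J$ fraction of the graph. Averaging over $v$ shows that the sampler is $\epsilon$-faithful. Its size is at most $2J^{L+1}$, which gives the stated bound. ∎
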